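# A Short Proof of the Formula for the Clarke Generalized Jacobian of the Projection onto Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the formula of Kong, Tunçel and Xiu for the B-subdifferential and the Clarke generalized Jacobian of the projection onto a symmetric cone. The derivative of the projection is read off from the identity $|x|^2=x^2$, and its limits are found by induction on the number of zero eigenvalues. The formula contains a rank-one condition on a matrix whose entries may be infinite. We interpret this condition by clearing denominators in the $2\times2$ minors, and show that this agrees with its interpretation by limits of finite rank-one matrices.

**Keywords:** Clarke generalized Jacobian, B-subdifferential, Projection, Symmetric cones, Euclidean Jordan algebra.

**MSC Subject Classification:** Primary: 49J52; Secondary: 17C20, 90C25.

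**Abbreviated Title:** A Short Proof of the Jacobian Formula

## 1 Introduction

The subject of this paper is the metric projection $\Pi_K$ onto a symmetric cone $K$ at the points where it has no derivative. We begin with the definitions. Let $F$ be a locally Lipschitz map between Euclidean spaces, with derivative $\nabla F$ on its set $D_F$ of points of differentiability. The *B-subdifferential* $\partial_BF(x)$ consists of all limits of sequences $\nabla F(y^k)$ with $y^k\in D_F$ and $y^k\to x$. Its convex hull $\partial F(x)$ is the *Clarke generalized Jacobian* [1].

For the half-line, these two sets at the origin are $\{0,1\}$ and $[0,1]$. Hayashi, Yamashita and Fukushima [4] computed $\partial\Pi_K$ for second-order cones. For the positive semi-definite cone, Pang, Sun and Sun [8, Lemma 11] reduced both sets to their counterparts at the origin of a smaller cone, and Malick and Sendov [7] determined $\partial\Pi_K$. Ding, Sun and Ye [2] later used limits of the associated divided difference matrices in the study of semidefinite complementarity constraints. Kong, Tunçel and Xiu [5, Theorem 3.1] (see also [6]) described both sets for every symmetric cone, in terms of matrices subject to a monotonicity condition and a rank-one condition. Our numbering and comments refer to the report [5].

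The proof in [5] starts from the differentiability theorem for general Löwner operators on Euclidean Jordan algebras, taken from Sun and Sun [11]. To realize a prescribed matrix as a limit, it factors a matrix over $[0,+\infty]$ and builds a curve of eigenvalues with eight cases and three orders of magnitude.

Our aim is to prove the same theorem, for every symmetric cone and at every point, without either step. A difference-of-squares identity replaces the theory of Löwner operators. This adapts the treatment of the matrix absolute value through Lyapunov operators by Sun and Sun [10]. The new step replaces the curve: we find a straight line along which the prescribed block of the matrix stays fixed and at least one zero eigenvalue becomes nonzero. Induction then finishes the argument, and no rates of convergence have to be compared. It also covers some matrices for which the factorization in [5] does not exist (see the Remark in Section 3). For the opposite inclusion we pass to a limit of Jordan frames, as in [5]. The only results we quote are textbook facts on Euclidean Jordan algebras.

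Section 2 lists these facts, computes $\nabla\Pi_K$ and finds the limits of the matrices that represent it. Section 3 states and proves the formula. Section 4 transfers it to $x_-$ and $|x|$.

## 2 Preliminaries

### 2.1 Euclidean Jordan algebras

Let $(\mathcal J,\langle\cdot,\cdot\rangle,\circ)$ be a Euclidean Jordan algebra of rank $r$ with identity $e$, not necessarily simple. Write $\mathcal L(x)y:=x\circ y$. The cone $K:=\{x^2:x\in\mathcal J\}$ is closed, convex and self-dual, and every symmetric cone arises in this way [3, Chapter III].

A *Jordan frame* is an ordered tuple $c=(c_1,\dots,c_r)$ of primitive idempotents with $c_i\circ c_j=0$ for $i\ne j$ and $\sum_i c_i=e$. Its members are mutually orthogonal. The set of Jordan frames is compact. Indeed, it is bounded because $\sum_i\|c_i\|^2=\|e\|^2$, and it is closed because an idempotent is primitive exactly when its trace equals one. We use the following two standard theorems.

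**Theorem 2.1** *(Spectral decomposition, [3, Theorem III.1.2]) Every $x\in\mathcal J$ can be written as $x=\sum_i\lambda_ic_i$, with $c$ a Jordan frame and $\lambda_1\ge\dots\ge\lambda_r$. The vector $\lambda(x):=(\lambda_1,\dots,\lambda_r)$ is determined by $x$.*

**Theorem 2.2** *(Peirce decomposition, [3, Theorem IV.2.1]) For each Jordan frame $c$, the space $\mathcal J$ is an orthogonal direct sum of subspaces $J_{ij}$ $(i\le j)$, some possibly zero, such that $\mathcal L(\sum_k a_kc_k)$ acts on $J_{ij}$ as multiplication by $(a_i+a_j)/2$ for every $a\in\mathbb R^r$.*

Let $\mathcal C(x)$ be the set of Jordan frames $c$ with $x=\sum_i\lambda_i(x)c_i$.

Suppose $x=\sum_ia_ic_i$, with the coefficients in any order, and put $x_+:=\sum_i(a_i)_+c_i$, where $a_+:=\max\{a,0\}$. The elements $x_+$ and $x_+-x$ are orthogonal and lie in the self-dual cone $K$, so $x_+=\Pi_K(x)$. In particular, $x_+$ and
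$$|x|:=2x_+-x=\sum_i|a_i|c_i$$
are Lipschitz functions of $x$, and $|x|^2=x^2$.

### 2.2 Matrix Representation of $\nabla\Pi_K$

Given a Jordan frame $c$, a symmetric $r\times r$ matrix $A$ and $d\in\mathbb R^r$, we write, as in [5],
$$\mathcal L^*A\mathcal L:=\sum_{i,j=1}^rA_{ij}\mathcal L(c_i)\mathcal L(c_j),\qquad d^*\mathcal L:=\sum_{i=1}^rd_i\mathcal L(c_i).$$
If $d$ is the diagonal of $A$, then by Theorem 2.2 the operator $2\mathcal L^*A\mathcal L-d^*\mathcal L$ acts on $J_{ij}$ as multiplication by
$$\tfrac12(A_{ii}+2A_{ij}+A_{jj})-\tfrac12(A_{ii}+A_{jj})=A_{ij}. \tag{2.1}$$

Let $E$ denote a matrix of ones, and allow blocks to be empty. For $0\le p\le r$ and $\Theta=(\theta_{ij})_{1\le i\le p<j\le r}$, put
$$\mathcal T_p(c,\Theta):=2\mathcal L^*\begin{pmatrix}E_{p\times p}&\Theta\\ \Theta^T&0\end{pmatrix}\mathcal L-\begin{pmatrix}1_p\\0_{r-p}\end{pmatrix}^{*}\mathcal L .$$
This operator depends continuously on $(c,\Theta)$. Let
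$$W_p:=\{\mu\in\mathbb R^r:\ \mu_1\ge\dots\ge\mu_p\ge0\ge\mu_{p+1}\ge\dots\ge\mu_r\},$$
and let $W_p^\circ$ consist of the vectors in $W_p$ with no zero entry. For $\mu\in W_p^\circ$, define
$$\Theta(\mu):=\left(\frac{\mu_i}{\mu_i-\mu_j}\right)_{i\le p<j}.$$

**Lemma 2.3** *Let $y\in\mathcal J$, $\mu=\lambda(y)$ and $c\in\mathcal C(y)$. Then $\Pi_K$ is differentiable at $y$ if and only if $\mu\in W_p^\circ$ for some $p$. In that case $\nabla\Pi_K(y)=\mathcal T_p(c,\Theta(\mu))$.*

**Proof.** If $\mu_k=0$, then $(y+sc_k)_+=y_++s_+c_k$, which is not differentiable at $s=0$.

Now let $\mu\in W_p^\circ$. For every $z\in\mathcal J$,
$$(|z|+|y|)\circ(|z|-|y|)=z^2-y^2=(z+y)\circ(z-y).$$
Adding $(|z|+|y|)\circ(z-y)$ to both sides and halving gives
$$\mathcal L(|z|+|y|)(z_+-y_+)=\mathcal L(z_++y_+)(z-y).$$
By Theorem 2.2, $\mathcal L(|y|)$ is invertible. Hence $\mathcal L(|z|+|y|)^{-1}\mathcal L(z_++y_+)$ is defined and continuous for $z$ near $y$. It follows that $\Pi_K$ is differentiable at $y$, with derivative $\mathcal L(|y|)^{-1}\mathcal L(y_+)$. On $J_{ij}$ this operator is multiplication by
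$$\frac{(\mu_i)_++(\mu_j)_+}{|\mu_i|+|\mu_j|}.$$
This number is $1$ for $i\le j\le p$, it is $\mu_i/(\mu_i-\mu_j)$ for $i\le p<j$, and it is $0$ for $p<i\le j$. Comparison with (2.1) completes the proof. □

### 2.3 Limits of the Matrices $\Theta(\mu)$

Call a matrix $(\theta_{ij})$ with entries in $[0,1]$ *admissible* if it satisfies the two conditions of [5]:

- (a) $\theta_{ij}$ is nonincreasing in $i$ and in $j$;
- (b) the matrix $(1/\theta_{ij}-1)$ has rank at most one.

Since $\theta_{ij}=0$ is allowed, (b) needs an interpretation. We take it to mean that all $2\times2$ minors vanish once denominators are cleared:
$$(1-\theta_{ij})(1-\theta_{kl})\,\theta_{il}\theta_{kj}=(1-\theta_{il})(1-\theta_{kj})\,\theta_{ij}\theta_{kl} \tag{2.2}$$
for all rows $i,k$ and columns $j,l$. If no $\theta_{ij}$ is zero, this is the usual rank condition. The Remark in Section 3 compares it with the usage in [5] in the remaining case. Empty matrices are admissible, and so are submatrices and limits of admissible matrices.

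The next lemma supplies the direction in which we move the zero eigenvalues.

**Lemma 2.4** *Let $m\ge1$ and $0\le t\le m$, and let $(\theta_{ij})_{1\le i\le t<j\le m}$ be admissible. Then there is a nonzero $h\in\mathbb R^m$ with $h_1\ge\dots\ge h_t\ge0\ge h_{t+1}\ge\dots\ge h_m$ and*
$$\theta_{ij}(h_i-h_j)=h_i\qquad(i\le t<j). \tag{2.3}$$

**Proof.** If $t=m$, or if $\theta_{1m}=1$ (so that the first row consists of ones), take $h=(1,0,\dots,0)$. If $t=0$, or if $\theta_{1m}=0$ (so that the last column is zero), take $h=(0,\dots,0,-1)$.

Otherwise $0<\theta_{1m}<1$, and (a) gives $\theta_{1j}>0$ and $\theta_{im}<1$. Put
$$h_i:=\frac{(1-\theta_{1m})\,\theta_{im}}{\theta_{1m}\,(1-\theta_{im})}\quad(i\le t),\qquad h_j:=1-\frac1{\theta_{1j}}\quad(j>t).$$
Then $h_1=1$, and (a) gives the required ordering. Take $(k,l)=(1,m)$ in (2.2) and divide by $\theta_{1m}(1-\theta_{im})\theta_{1j}$. The result is $(1-\theta_{ij})h_i=-\theta_{ij}h_j$, which is (2.3). □

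For $\lambda\in W_p$ and $i\le p<j$, the equality $\lambda_i=\lambda_j$ holds only when both numbers are zero. These positions form a submatrix, which we call the *free block* for $\lambda$. Let $S_p(\lambda)$ be the set of matrices $\Theta=(\theta_{ij})_{i\le p<j}$ whose free block is admissible and whose other entries are
$$\theta_{ij}=\frac{\lambda_i}{\lambda_i-\lambda_j}\qquad(\lambda_i\ne\lambda_j). \tag{2.4}$$

**Proposition 2.5** *Let $G_p$ be the closure of $\{(\mu,\Theta(\mu)):\mu\in W_p^\circ\}$, and let $\lambda\in W_p$. Then $(\lambda,\Theta)\in G_p$ if and only if $\Theta\in S_p(\lambda)$.*

**Proof.** The entries of $\Theta(\mu)$ satisfy $1/\theta_{ij}-1=|\mu_j|/\mu_i$, so $\Theta(\mu)$ is admissible. Hence, if $(\lambda,\Theta)\in G_p$, the free block of $\Theta$ is admissible, and (2.4) holds by continuity.

Conversely, let $\Theta\in S_p(\lambda)$. We use induction on the number $m$ of zero entries of $\lambda$. If $m=0$, then $\Theta=\Theta(\lambda)$ and we are done.

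If $m\ge1$, apply Lemma 2.4 to the free block. Place the resulting vector in the $m$ positions where $\lambda$ vanishes, and extend it by zeros to $h\in\mathbb R^r$. For small $\varepsilon>0$, the vector $\mu:=\lambda+\varepsilon h$ lies in $W_p$ and has fewer than $m$ zero entries. Let $\Theta^\varepsilon$ agree with $\Theta$ on the free block for $\lambda$ and have the entries $\mu_i/(\mu_i-\mu_j)$ elsewhere.

On the free block for $\lambda$, multiplying (2.3) by $\varepsilon$ gives $\theta_{ij}(\mu_i-\mu_j)=\mu_i$. So $\Theta^\varepsilon$ satisfies (2.4) with $\mu$ in place of $\lambda$. Its free block for $\mu$ is a submatrix of its free block for $\lambda$, and is therefore admissible. Thus $\Theta^\varepsilon\in S_p(\mu)$, and $(\mu,\Theta^\varepsilon)\in G_p$ by induction. As $\varepsilon\downarrow0$, this pair tends to $(\lambda,\Theta)$. Since $G_p$ is closed, $(\lambda,\Theta)\in G_p$. □

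## 3 Clarke Generalized Jacobian of $\Pi_K$

We state the theorem in the notation of [5]. Fix $x\in\mathcal J$, and let $\wp$, $\Im$ and $\aleph$ be the sets of indices $i$ for which $\lambda_i(x)$ is positive, zero and negative, respectively. Put
$$\Gamma:=\left(\frac{\lambda_i(x)}{\lambda_i(x)-\lambda_j(x)}\right)_{i\in\wp,\ j\in\aleph}.$$
For $t\in\{0,\dots,|\Im|\}$, let $\Lambda(t,|\Im|)$ be the set of admissible $t\times(|\Im|-t)$ matrices, with (b) understood as in (2.2). Define
$$d_t(x):=\begin{pmatrix}1_{|\wp|+t}\\0_{r-|\wp|-t}\end{pmatrix} \tag{3.1}$$
and, with the outer blocks indexed by $\wp,\Im,\aleph$,
$$\Lambda_t(x):=\left\{\begin{pmatrix}E&E&\Gamma\\E&\Lambda_0&0\\ \Gamma^T&0&0\end{pmatrix}:\ \Lambda_0=\begin{pmatrix}E&\Lambda_{00}\\ \Lambda_{00}^T&0\end{pmatrix},\ \Lambda_{00}\in\Lambda(t,|\Im|)\right\}. \tag{3.2}$$

**Theorem 3.1** *(Kong, Tunçel and Xiu [5, Theorem 3.1]) For every $x\in\mathcal J$,*
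$$\partial_B\Pi_K(x)=\bigcup_{c\in\mathcal C(x)}\ \bigcup_{t=0}^{|\Im|}\ \{2\mathcal L^*A\mathcal L-d_t^*(x)\mathcal L:\ A\in\Lambda_t(x)\}, \tag{3.3}$$
*where $\mathcal L$ is formed from the frame $c$. The Clarke generalized Jacobian $\partial\Pi_K(x)$ is the convex hull of this set.*

**Proof.** We have $\lambda(x)\in W_p$ exactly when $p=|\wp|+t$ with $0\le t\le|\Im|$. Splitting a matrix in (3.2) after row $p$ and column $p$ puts it in the form
$$\begin{pmatrix}E&\Theta\\ \Theta^T&0\end{pmatrix},\qquad\Theta=\begin{pmatrix}E&\Gamma\\ \Lambda_{00}&0\end{pmatrix}.$$
Here $\Lambda_{00}$ is the free block for $\lambda(x)$, and the other entries of $\Theta$ are those prescribed by (2.4). By Proposition 2.5, the right side of (3.3) is therefore
$$\{\mathcal T_p(c,\Theta):\ c\in\mathcal C(x),\ 0\le p\le r,\ (\lambda(x),\Theta)\in G_p\}. \tag{3.4}$$

Take $c$, $p$ and $\Theta$ as in (3.4), and choose $\mu^k\in W_p^\circ$ with $(\mu^k,\Theta(\mu^k))\to(\lambda(x),\Theta)$. Then $y^k:=\sum_i\mu_i^kc_i$ tends to $x$, and by Lemma 2.3,
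$$\nabla\Pi_K(y^k)=\mathcal T_p(c,\Theta(\mu^k))\to\mathcal T_p(c,\Theta).$$
Hence $\mathcal T_p(c,\Theta)\in\partial_B\Pi_K(x)$.

Conversely, let $y^k\in D_{\Pi_K}$ with $y^k\to x$ and $\nabla\Pi_K(y^k)\to V$. Put $\mu^k:=\lambda(y^k)$ and choose $c^k\in\mathcal C(y^k)$. By Lemma 2.3 and compactness, we may pass to a subsequence along which all $\mu^k$ lie in one $W_p^\circ$, the frames $c^k$ tend to a frame $c$, and $\Theta(\mu^k)$ tends to some $\Theta$. Then $\mu_i^k=\langle y^k,c_i^k\rangle/\|c_i^k\|^2$ converges, say to $\lambda_i$. In the limit, $x=\sum_i\lambda_ic_i$ with $\lambda\in W_p$. So $\lambda=\lambda(x)$, $c\in\mathcal C(x)$ and $(\lambda(x),\Theta)\in G_p$. Thus
$$V=\lim_k\mathcal T_p(c^k,\Theta(\mu^k))=\mathcal T_p(c,\Theta)$$
belongs to (3.4). This proves (3.3), and the last assertion is the definition of $\partial\Pi_K(x)$. □

**Remark** In [5], condition (b) is verified by exhibiting $(1/\theta_{ij}-1)$ as an entrywise limit, in $[0,+\infty]$, of rank-one matrices with finite positive entries. For a nonempty matrix satisfying (a), this property is equivalent to (2.2). It implies (2.2) by continuity, and the converse is Proposition 2.5 with $\lambda=0$. So Theorem 3.1 holds under either interpretation.

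For the other inclusion, [5] uses a factorization $1/\theta_{ij}-1=\pi_i\pi_j$ with factors in $[0,+\infty]$. Such a factorization need not exist. For $\mu=(\rho,\rho^2,-3\rho^2,-2\rho)$ and $\rho\downarrow0$, we have
$$\Theta(\mu)\to\begin{pmatrix}1&1/3\\1/4&0\end{pmatrix},\qquad\text{for which}\qquad\left(\frac1{\theta_{ij}}-1\right)=\begin{pmatrix}0&2\\3&+\infty\end{pmatrix}.$$
Whether $0\cdot\infty$ is read as $0$, $1$ or $\infty$, the entries $2$ and $3$ force all four factors to be finite and positive, which contradicts the entry $0$. The induction in Proposition 2.5 needs no separate treatment of such matrices.

The rank condition disappears on taking the convex hull. For real symmetric matrices, a description by matrices of zeros and ones goes back to Malick and Sendov [7].

**Corollary 3.2** *The convex hull of the right side of (3.3) remains equal to $\partial\Pi_K(x)$ if $\Lambda_{00}$ ranges over all matrices with entries in $[0,1]$ satisfying (a), or only over those with entries in $\{0,1\}$ satisfying (a).*

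**Proof.** A matrix of zeros and ones satisfying (a) is admissible. Indeed, a nonzero side in (2.2) would require one of the rows $i,k$ to increase and the other to decrease between the columns $j$ and $l$.

Any matrix $(\theta_{ij})$ with entries in $[0,1]$ satisfying (a) equals $\int_0^1(\mathbf 1_{\{\theta_{ij}>s\}})\,ds$. This is a finite convex combination of matrices of zeros and ones satisfying (a). The three classes of blocks thus have the same convex hull, and the operator in (3.3) is affine in $\Lambda_{00}$ for fixed $c$ and $t$. □

## 4 B-subdifferentials of $x_-$ and $|x|$

The formulae for $x_-:=x-x_+$ and $|x|$ in [5, Theorems 4.1 and 4.2] follow without any further limit argument.

**Corollary 4.1** *For every $x\in\mathcal J$, with $\mathcal I$ the identity operator,*
$$\partial_Bx_-=\mathcal I-\partial_B\Pi_K(x),\qquad\partial_B|x|=2\,\partial_B\Pi_K(x)-\mathcal I.$$
*These sets are obtained from (3.3) by replacing $(A,d_t(x))$ in the operator with $(E-A,\ 1_r-d_t(x))$ and with $(2A-E,\ 2d_t(x)-1_r)$, respectively.*

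**Proof.** The maps $x_-=x-x_+$ and $|x|=2x_+-x$ are differentiable exactly where $\Pi_K$ is, with derivatives $\mathcal I-\nabla\Pi_K$ and $2\nabla\Pi_K-\mathcal I$. This gives the two identities. The last assertion follows because $\mathcal I=2\mathcal L^*E\mathcal L-1_r^*\mathcal L$ by (2.1). □

For $|x|$, the free entries are $\xi_{ij}=2\theta_{ij}-1\in[-1,1]$. Since $(1-\xi_{ij})/(1+\xi_{ij})=1/\theta_{ij}-1$, conditions (a) and (b) become conditions (c) and (d) of [5, Section 4].
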